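\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{myrem}{Remark}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\VV}{\mathbb V}
\newcommand{\Up}{\mathrm U}
\newcommand{\Dn}{\mathrm D}
\newcommand{\He}{\mathrm H}
\newcommand{\cT}{\mathcal T}
\newcommand{\hT}{\widehat{\mathcal T}}
\newcommand{\cI}{\mathcal I}
\newcommand{\MT}{\mathrm{MTTF}}
\newcommand{\DM}{\mathrm{DMTTF}}
\newcommand{\LB}{\mathrm{LB}}
\newcommand{\ind}{\mathbf 1}

\begin{document}

\title{Exact and optimal demonstration of the mean time to failure\\ of semi-Markov systems from fixed-horizon trajectories}
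\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Independent trajectories of a semi-Markov system, observed up to a common horizon, do not identify its mean time to failure (MTTF). They can still demonstrate that it is large, and we determine how large. We construct a lower confidence bound for the unrestricted MTTF whose coverage is guaranteed for every finite-state kernel, in discrete or continuous time, for every horizon and every number of trajectories. No moment, tail, exposure or spectral condition is imposed. At each individual kernel the bound is optimal up to a constant factor in the number of trajectories, even against valid procedures designed with knowledge of that kernel. The factor depends only on the number of operational states and on the error probabilities. The optimal value is given by a finite system of robust Markov renewal equations. As a consequence, lifetimes of the order of the total time on test can be demonstrated without distributional assumptions. We also obtain the exact rates of demonstration in continuous time. They depend on the transition graph, and for a system with $s\geq4$ successive operational stages and $L$ trajectories the rate is $L^{-1/(s-1)}$.
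\end{abstract}

\section{Introduction}
\label{S:intro}

Semi-Markov processes describe systems that move between operational and failed states with arbitrary sojourn-time distributions \citep{LO01,BL08}. The mean time to failure is the usual summary of such a system, and a usual purpose of testing is to \emph{demonstrate} it, that is, to give a lower confidence bound. Tests are often much shorter than the lifetime to be demonstrated. The standard response is to assume a parametric law, although this assumption concerns precisely the ages that the test does not reach.

The nonparametric theory is asymptotic. \citet{Gill80} and \citet{TL11} studied estimators of the kernel from censored trajectories, and \citet{LOu06} studied plug-in reliability indicators. Recently, \citet{THV26} considered $L$ independent discrete-time trajectories observed up to a fixed horizon $M$. They showed that the unrestricted MTTF is not identifiable, and replaced it by an age-restricted mean $\MT_M$. They proved central limit theorems for this quantity under exposure and spectral conditions, and proposed diagnostics for the effect of the restriction. They note that neither their confidence envelopes nor their tail diagnostic has exact finite-sample coverage, and they leave continuous time open.

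Non-identifiability rules out informative upper bounds, but it does not rule out lower bounds, since $\MT_M\leq\MT$. We therefore return to the unrestricted quantity and ask: \emph{what is the largest MTTF that $L$ trajectories of length $M$ can demonstrate, when nothing is assumed about the kernel?}

The answer has three parts. First, for each kernel and each integer $n$ we define a number $\DM_{n,M}$, the demonstrable MTTF. It is obtained from $s$ fixed-point equations, where $s$ is the number of operational states. Theorem~\ref{thm:limit} shows that every bound $\LB'$ with coverage $1-\gamma$ for all kernels satisfies
\[
\PP(\LB'>\DM_{n,M})\leq\gamma+26\sqrt{sL/n}.
\]

Second, we construct a single statistic $\LB$ such that, for all kernels and horizons,
\[
\PP(\LB\leq\MT)\geq1-\gamma\quad\text{for all }L,
\]
\[
\PP(\LB\geq\DM_{n,M})\geq1-\delta\quad\text{if }L\geq Cn\log(1/\gamma),
\]
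where $C$ depends only on $s$ and $\delta$ (Theorems~\ref{thm:valid} and~\ref{thm:attain}). This is the main result. Whatever a valid procedure can demonstrate at a given kernel, $\LB$ demonstrates with a constant multiple of the number of trajectories. There is no logarithmic loss in $L$ or $M$. The constant does not deteriorate with rare failures, rarely visited states, heavy tails or null recurrence.

Third, we evaluate $\DM_{n,M}$ in two situations. For a system that returns frequently to its initial state, it is at least a constant multiple of the smaller of $nM$ and the median lifetime (Proposition~\ref{prop:beyond}). In continuous time it converges to $\MT_M$ at a rate determined by the transition graph (Theorem~\ref{thm:rates}). The rate $n^{-1/2}$ of the discrete-time theory is already lost for three operational stages in series.

The main difficulty is that sojourns are censored at ages determined by earlier sojourns, so that the risk sets are not predictable on the age scale. Moreover, the number of ages is unbounded, and a union bound over ages would destroy optimality. We prove that the risk sets are uniformly comparable to their conditional means for every kernel. We then use a backward recursion over age bands whose errors form a single exponential supermartingale.

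For uncensored independent lifetimes, distribution-free lower bounds are well developed; see \citet{Gaf05} and the recent results of \citet{Ming26}. Applied to failure times truncated at $M$, such bounds cannot exceed $M$. The exact limits of \citet{Bue57}, whose computation is studied by \citet{Li26}, are optimal relative to a chosen ordering of the sample space. Our benchmark is a one-sided Hellinger modulus in the sense of \citet{DL91}, localized at one model as in \citet{CLX13}. We know of no earlier valid bound that attains it from censored semi-Markov data.

Several tools are borrowed. The representation of a chain by independent arrays is that of \citet{Bil61}, and robust fixed-point equations appear in \citet{Iye05}. Sample-variance penalties and their relation to perturbations of the law are studied by \citet{MP09} and \citet{DN19}. Pessimistic recursions, with sample sizes fixed by an auxiliary sample, are used by \citet{LSCCW24} for finite decision processes.

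Section~\ref{S:model} sets out the model and studies the risk sets. Section~\ref{S:eval} defines the demonstrable MTTF and proves that it limits all valid bounds. Section~\ref{S:inference} constructs the bound and proves its coverage and optimality. Section~\ref{S:horizon} evaluates the effects of the horizon, and Section~\ref{S:conclusion} discusses what remains open.

\section{Semi-Markov model and observation scheme}
\label{S:model}

This section introduces the model and describes how the horizon censors individual sojourns. Discrete and continuous time are treated together.

\subsection{Kernel and time to failure}

The set of possible durations is $\mathbb T=\{1,2,\ldots\}$ or $\mathbb T=(0,\infty)$, and $\iota=\inf\mathbb T\in\{1,0\}$. The finite state space $E$ is partitioned into nonempty sets $\Up$ and $\Dn$ of operational and failed states, and $s=|\Up|$.

A \emph{kernel} $q$ assigns to each $i\in E$ the law $q_i$ of a pair $(X,J)$. Here $X\in\mathbb T\cup\{\infty\}$ is the sojourn time and $J\neq i$ is the next state. The value $X=\infty$ allows absorption. No other condition is imposed. We write $q_i(f)$ for the expectation of $f(X,J)$.

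The process begins a sojourn at time $0$, in a state drawn from a known law $\alpha$; see Remark~\ref{rem:ext} for unknown $\alpha$. Let $T_\Dn$ be the first time in $\Dn$. Vectors $h\in[0,\infty]^\Up$ are extended by zero on $\Dn$ and are compared coordinatewise. The vector $h(q)=(\EE_iT_\Dn)_{i\in\Up}$ is the least solution of
\begin{equation}
\label{eq:mre}
h_i\geq q_i(X+h_J),\qquad i\in\Up,
\end{equation}
and it satisfies \eqref{eq:mre} with equality. The target is $\MT(q)=\alpha h(q)\in[0,\infty]$. The age-restricted mean of \citet{THV26} is $\MT_M=\alpha h^M$, where $h^M$ is the least solution of
\[
h_i=q_i\bigl(X\wedge M+h_J\ind_{\{X\leq M\}}\bigr).
\]

We say that a sojourn \emph{fails immediately after age $a$} if it ends with a jump to $\Dn$ at age $a+1$ in discrete time, or at age $a+\varepsilon$ in continuous time. In the latter case $\varepsilon>0$ is arbitrarily small, and terms that vanish with it are omitted.

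\subsection{Windows and risk sets}

We observe $L$ independent trajectories on $[0,M]$, where $M\in\mathbb T$. A sojourn beginning at time $t<M$ has \emph{window} $c=M-t$. It reveals $(X,J)$ if $X\leq c$, and only the event $\{X>c\}$ otherwise. The law of this censored observation is denoted by $q_i^c$. The \emph{risk function} $Y_i(u)$, $u>0$, counts the sojourns in $i$, over all trajectories, with $X\wedge c\geq u$.

Let $\tau_i$ be the time of the first entry into $i$, and let $W_i=M-\tau_i$ be the first window. For the process started in $i$, let $N_i(t)$ be the number of entries into $i$ during $[0,t]$, including the one at time $0$. Put $\Psi_i(t)=\EE_iN_i(t)<\infty$, with $\Psi_i(t)=0$ for $t<0$. Given the first windows $W_i^{(1)},\ldots,W_i^{(L)}$, the mean of $Y_i(u)$ is
\begin{equation}
\label{eq:y}
y_i(u)=q_i(X\geq u)\sum_{\ell=1}^L\Psi_i(W_i^{(\ell)}-u).
\end{equation}
For functions on $(0,\infty)$ we write $Y\approx_Cy$ if
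\[
C^{-1}\leq\frac{Y(u)\vee1}{y(u)\vee1}\leq C\qquad\text{for all }u>0.
\]

\begin{lemma}
\label{lem:mono}
Let $Y$ be a random and $y$ a deterministic nonincreasing function from $(0,\infty)$ to $[0,\infty)$. Let $\Gamma$ be a random function with $\EE\{Y(u)-\Gamma(u)\}^2\leq y(u)$ for all $u$. Let $\Omega$ be an event on which $y/B\leq\Gamma\leq By$, where $B\geq1$. For every $\delta>0$ there is $C=C(B,\delta)$ such that $Y\approx_Cy$ on $\Omega$, outside an event of probability at most $\delta$.
\end{lemma}

\begin{proof}
For $j\geq0$, Chebyshev's inequality gives
\begin{align*}
\PP\{\Omega,\ Y(u)>B2^{j+2}\}&\leq2^{-j}&&\text{if }y(u)<2^{j+1},\\
\PP\{\Omega,\ Y(u)<2^{j-1}/B\}&\leq4B^22^{-j}&&\text{if }y(u)\geq2^j.
\end{align*}
For fixed $j$ the events in each line are nested in $u$, so the same bounds hold for their unions over $u$. Choose $j_0\geq0$ with $10B^22^{-j_0}\leq\delta$ and exclude these unions for all $j\geq j_0$. Then $y/(4B)\leq Y\leq4By$ where $y\geq2^{j_0}$, and $Y\leq B2^{j_0+2}$ elsewhere.
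\end{proof}

\begin{proposition}
\label{prop:risk}
For every $\delta>0$ there is $C=C(\delta)$ such that $\PP(Y_i\approx_Cy_i)\geq1-\delta$ for all $q$, $i$, $L$ and $M$.
\end{proposition}

\begin{proof}
Omit $i$ and condition on the first windows. Let $c_1\geq c_2\geq\cdots$ be the positive ones, and measure time in each trajectory from its first entry into $i$.

Restarting at a return to $i$ shows that $N=N(t)$ satisfies $\PP(N>j+j')\leq\PP(N>j)\PP(N>j')$ for integers $j,j'\geq0$. Summing over $j'$, and then over both indices, gives
\[
\PP(N\leq j)\leq j/\Psi(t),\qquad\EE N^2\leq2\Psi(t)^2.
\]
Take either $t_\ell=c_\ell$ for all $\ell$, or $t_\ell=c_\ell/2$ for all $\ell$. The variables $Q_\ell=N^{(\ell)}(t_\ell)/\Psi(t_\ell)$ are independent, with mean one, variance at most one, and $\PP(Q_\ell\leq x)\leq x$. For large $B$, Chebyshev's inequality along the powers of two gives
\[
\PP\Bigl(\sum_{\ell\leq j}Q_\ell>Bj\text{ for some }j\Bigr)\leq\frac{2}{(B/2-1)^2}.
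\]
If $\sum_{\ell\leq j}Q_\ell<j/B$, at least half of the terms are below $2/B$, which has probability at most $(8/B)^{j/2}$. Hence, for some $B=B(\delta)$, with probability at least $1-\delta/5$,
\begin{equation}
\label{eq:avg}
j/B\leq\sum_{\ell\leq j}Q_\ell\leq Bj\qquad\text{for all }j.
\end{equation}

Consider the trajectories with $c_\ell\geq2u$, and count their sojourns in $i$ that begin by time $t_\ell$ and have $X\geq u$. Call this count $Y^+(u)$ when $t_\ell=c_\ell$, and $Y^-(u)$ when $t_\ell=c_\ell/2$. Put
\[
\Gamma^\pm(u)=q(X\geq u)\sum_{c_\ell\geq2u}N^{(\ell)}(t_\ell),
\qquad
y^\pm(u)=q(X\geq u)\sum_{c_\ell\geq2u}\Psi(t_\ell).
\]
Wald's identities give $\EE Y^\pm=y^\pm$ and $\EE(Y^\pm-\Gamma^\pm)^2\leq y^\pm$. The weights $\Psi(t_\ell)$ are nonincreasing in $\ell$, so summation by parts turns \eqref{eq:avg} into $y^\pm/B\leq\Gamma^\pm\leq By^\pm$. Thus Lemma~\ref{lem:mono} applies to $Y^\pm$.

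Let $Y^\circ(u)$ be the number of trajectories that contribute to $Y(u)$, and let $y^\circ(u)$ be its mean. It is a sum of independent indicators, so Lemma~\ref{lem:mono} applies with $\Gamma=y^\circ$. All three comparisons therefore hold, with some $C'=C'(\delta)$, with probability at least $1-\delta$.

A trajectory with $c_\ell<2u$ contributes at most one to $Y(u)$. Consequently
\[
Y^\circ\vee Y^-\leq Y\leq Y^\circ+Y^+,
\]
and the same inequalities hold for the means. Finally, $y^+\leq2y^-$ because $\Psi$ is subadditive. It follows that $Y\approx_{4C'}y$.
\end{proof}

\section{Evaluation of the demonstrable mean time to failure}
\label{S:eval}

A valid lower bound must allow for every kernel that the data cannot distinguish from the true one. This section describes such kernels state by state and evaluates their smallest MTTF. Throughout,
\[
\He^2(P,P')=1-\int\sqrt{dP\,dP'}
\]
is the squared Hellinger distance.

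\subsection{Definition and fixed-point equation}

Fix the true kernel $q$ and an integer $n\geq1$. For $i\in\Up$, put $G_i(w)=\PP(W_i\geq w)$ and
\[
w_{i,j}=\sup\{w:G_i(w)\geq j/n\},\qquad
\psi_{i,n}(u)=\sum_{j=1}^n\Psi_i(w_{i,j}-u),\quad u>0,
\]
with $\sup\emptyset=-\infty$. Exactly $\lfloor nG_i(w)\rfloor$ of the $w_{i,j}$ are at least $w$. Thus $\psi_{i,n}(u)$ is the mean number of sojourns in $i$ with window at least $u$, in $n$ trajectories whose first windows are placed at their quantiles. Using quantiles discards early entries that are too rare to occur in the sample.

Let $\nu_{i,n}$ be the finite measure on $(0,M]$ with $\nu_{i,n}([u,M])=\psi_{i,n}(u)$, and define
\[
\cI_{i,n}(q_i')=\int\He^2\bigl(q_i^c,(q_i')^c\bigr)\,\nu_{i,n}(dc).
\]
This is convex in $q_i'$, and the integrand is nondecreasing in $c$.

\begin{defn}
A kernel $q'$ is \emph{$n$-admissible} if it agrees with $q$ on $\Dn$ and $\cI_{i,n}(q_i')\leq1$ for all $i\in\Up$. The \emph{demonstrable mean time to failure} is
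\[
\DM_{n,M}=\inf\{\MT(q'):q'\text{ is $n$-admissible}\}.
\]
\end{defn}

To evaluate it, put
\[
\cT_i(h)=\inf\{q_i'(X+h_J):\cI_{i,n}(q_i')\leq1\},\qquad i\in\Up.
\]
The next comparison principle takes the place of a spectral condition.

\begin{lemma}
\label{lem:comp}
Let $\mathcal S$ be a nondecreasing map of $[0,\infty]^\Up$ into itself, finite and concave on finite vectors. Let $g$ be finite, with $\mathcal S(g)\geq g$ and with $\mathcal S_i(0)>0$ whenever $g_i>0$. Then $h\geq\mathcal S(h)$ implies $h\geq g$.
\end{lemma}

\begin{proof}
Otherwise $\xi=\min\{h_i/g_i:g_i>0\}<1$. At a minimizing index,
\[
\xi g_i=h_i\geq\mathcal S_i(\xi g)\geq\xi g_i+(1-\xi)\mathcal S_i(0)>\xi g_i.\qedhere
\]
\end{proof}

\begin{proposition}
\label{prop:fixed}
The map $\cT$ has a unique finite fixed point $g$, and $\DM_{n,M}=\alpha g$. Moreover, $\cT_i(0)>0$ whenever $g_i>0$.
\end{proposition}

\begin{proof}
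Making sojourns longer than $M$ fail at age $M+1$ changes no $q_i^c$ with $c\leq M$. Mixing this law with a small probability $\varepsilon_0$ of immediate failure keeps it admissible. Hence
\[
\cT_i(h)\leq M+1+(1-\varepsilon_0)\max_jh_j.
\]
On finite vectors, $\cT$ is nondecreasing, concave and $1$-Lipschitz in the maximum norm. For $0<\varepsilon\leq1$, the iterates of $\cT+\varepsilon$ from zero therefore increase to a finite fixed point $g^\varepsilon$. As $\varepsilon\downarrow0$, these points decrease to a fixed point $g$ of $\cT$.

There is an admissible $q'$ with $q_i'(X+g^\varepsilon_J)\leq g_i^\varepsilon$ for all $i$. By \eqref{eq:mre}, $h(q')\leq g^\varepsilon$. Thus $\DM_{n,M}\leq\alpha g$.

Suppose that $\cT_i(0)=0$. Then time is continuous, and some sequence of admissible laws has means tending to zero. Along it, $\He^2(q_i^c,(q_i')^c)\to1$ for every $c>0$. So $\nu_{i,n}$ has mass at most one, every law is admissible for state $i$, and $\cT_i$ vanishes identically. This proves the last assertion for every finite fixed point. Lemma~\ref{lem:comp} now gives uniqueness. It also gives $h(q')\geq g$ for every admissible $q'$, because $h(q')\geq\cT(h(q'))$.
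\end{proof}

\subsection{A limit on all valid bounds}

A statistic $\LB'$ is \emph{valid at level $1-\gamma$} if $\PP_{q'}\{\LB'\leq\MT(q')\}\geq1-\gamma$ for every kernel $q'$. In the next theorem it may be designed specifically for the true kernel $q$.

\begin{theorem}
\label{thm:limit}
If $q'$ is $n$-admissible, the total variation distance between the laws of $L$ observed trajectories under $q$ and $q'$ is at most $26\sqrt{sL/n}$. Consequently, every bound that is valid at level $1-\gamma$ satisfies
\[
\PP_q(\LB'>\DM_{n,M})\leq\gamma+26\sqrt{sL/n}.
\]
\end{theorem}

\begin{proof}
Put $\eta=2sL/n$; we may assume $\eta\leq1$. List the sojourns trajectory by trajectory, in calendar order. Given the past, the $t$-th observation has law $q_i^c$ or $(q_i')^c$, for known $i$ and $c$. Let $\He_t^2$ be their squared Hellinger distance, and let $\zeta_t^2$, with $\zeta_t\geq0$, be the density of the absolutely continuous part of the second with respect to the first. Under $q$, given the past, $\zeta_t-1$ has mean $-\He_t^2$ and second moment at most $2\He_t^2$.

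Call a sojourn in $i\in\Up$ \emph{exceptional} if its trajectory has $W_i>w_{i,1}$. This is known when the sojourn begins. Since $\PP(W_i>w_{i,1})\leq1/n$, an exceptional sojourn occurs with probability at most $\eta$.

Given $W_i=w$, the mean of $\sum\He_t^2$ over the sojourns of one trajectory in $i$ is
\[
\chi_i(w)=\int_{[0,w)}\He^2\bigl(q_i^{w-t},(q_i')^{w-t}\bigr)\,\Psi_i(dt).
\]
The function $\chi_i$ is nondecreasing, and $\sum_j\chi_i(w_{i,j})=\cI_{i,n}(q_i')\leq1$. The quantile representation of $W_i$ gives
\[
\EE\{\chi_i(W_i);W_i\leq w_{i,1}\}\leq\frac1n\Bigl\{\chi_i(w_{i,1})+\sum_j\chi_i(w_{i,j})\Bigr\}\leq\frac2n.
\]
Writing $\sum'$ for sums over non-exceptional sojourns, we obtain $\EE\sum'\He_t^2\leq\eta$. Hence, by orthogonality of martingale differences,
\[
\EE{\sum}'(\zeta_t-1)^2\leq2\eta,\qquad
\EE\Bigl|{\sum}'(\zeta_t-1)\Bigr|\leq\eta+\sqrt{2\eta}.
\]
In particular, some non-exceptional $\zeta_t$ is below $1/2$ with probability at most $8\eta$.

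The total variation distance is $\EE(1-\prod_t\zeta_t^2)_+$. Use $1-x\leq-\log x$, and $\log\zeta\geq(\zeta-1)-(\zeta-1)^2$ for $\zeta\geq1/2$. The distance is then at most
\[
9\eta+2(\eta+\sqrt{2\eta})+4\eta\leq18\sqrt\eta\leq26\sqrt{sL/n}.
\]
Validity at $q'$ now bounds $\PP_q\{\LB'>\MT(q')\}$. Let $\MT(q')$ decrease to its infimum.
\end{proof}

\section{Construction and properties of the confidence bound}
\label{S:inference}

We now construct an empirical counterpart $\hT$ of $\cT$ and take its least fixed point. We first study the operation applied to one band of ages. We then give the procedure, and prove its coverage and its optimality.

\subsection{A penalized mean for one age band}

For $\kappa>0$ and $v_1,\ldots,v_{2m}\in[0,\infty]$, define
\[
\varphi_\kappa(v,v')=\frac{v+v'}2-\frac{(v-v')^2}{4\kappa},\qquad
\Phi_\kappa(v_1,\ldots,v_{2m})=\binom{2m}2^{-1}\sum_{j<j'}\varphi_\kappa(v_j\wedge\kappa,v_{j'}\wedge\kappa),
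\]
and put $\Phi_0=0$. Thus $\Phi_\kappa$ is the mean of the truncated values, minus their sample variance divided by $2\kappa$. For a variable $V\geq0$ under a law $P$, its population version is
\[
\Phi^*_\kappa(P,V)=\EE_P(V\wedge\kappa)-\frac{\VV_P(V\wedge\kappa)}{2\kappa}.
\]

\begin{lemma}
\label{lem:band}
\textup{(a)} The function $\Phi_\kappa(v)$ is nonnegative, nondecreasing in $v$, and jointly concave in finite $(v,\kappa)$.

\textup{(b)} Evaluate $\Phi_\kappa$ at $2m$ independent copies of $V$, and let $0<\eta\leq m/(4\kappa)$. For every variable $V'$ with $0\leq V'\leq V\wedge\kappa$,
\[
\EE e^{\eta\Phi_\kappa}\leq e^{\eta\EE V},\qquad
\EE e^{-\eta\Phi_\kappa}\leq\exp\bigl[-\eta\{\EE V'-\VV(V')/\kappa\}\bigr].
\]

\textup{(c)} The inequality
\[
\EE_{P'}V+\frac\kappa4\He^2(P,P')\leq\Phi^*_\kappa(P,V)
\]
holds either for some law $P'\ll P$, or for every law $P'$ under which $V=0$.
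\end{lemma}

\begin{proof}
(a) On $[0,\kappa]^2$, the function $\varphi_\kappa$ is nondecreasing in each argument and lies between its two arguments. It is jointly concave in $(v,v',\kappa)$. The value $\varphi_\kappa(v\wedge\kappa,v'\wedge\kappa)$ is the maximum of $\varphi_\kappa(x,x')$ over $0\leq x\leq v\wedge\kappa$ and $0\leq x'\leq v'\wedge\kappa$. These constraints are jointly convex, so concavity is preserved. It extends to $\kappa=0$ because $0\leq\Phi_\kappa\leq\kappa$.

(b) Suppose first that $V\leq\kappa$, with mean $\mu$ and variance $\sigma^2$. At two independent copies, $\varphi_\kappa$ has mean $\mu-\sigma^2/(2\kappa)$. Its variance is at most $2\sigma^2$, since it lies between its arguments. As in \citet{Hoe63}, $\Phi_\kappa$ is an average, over pairings, of means of $m$ independent such terms. Jensen's inequality and $e^x\leq1+x+x^2$ for $|x|\leq1$ give
\[
\EE\exp\Bigl\{\pm\eta\Bigl(\Phi_\kappa-\mu+\frac{\sigma^2}{2\kappa}\Bigr)\Bigr\}
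\leq e^{2\eta^2\sigma^2/m}\leq e^{\eta\sigma^2/(2\kappa)}.
\]
Apply this to $V\wedge\kappa$ for the first claim. For the second, apply it to $V'$ and use monotonicity.

(c) Let $\mu$ and $\sigma^2$ be the mean and variance of $V\wedge\kappa$. If $\mu\geq\kappa/2$, then $\sigma^2\leq\kappa\mu$ gives $\Phi^*_\kappa\geq\kappa/4$, and the second alternative holds. Otherwise let $dP'/dP=(\kappa-V)_+/(\kappa-\mu)$. Then
\[
\EE_{P'}V=\mu-\frac{\sigma^2}{\kappa-\mu},\qquad
\frac\kappa4\He^2(P,P')\leq\frac{\kappa\sigma^2}{8(\kappa-\mu)^2}\leq\frac{\sigma^2}{4(\kappa-\mu)}.
\]
Their sum is at most $\mu-\sigma^2/(2\kappa)$.
\end{proof}

\subsection{The procedure}

\medskip
\noindent\textbf{Algorithm 1. Lower confidence bound for the unrestricted MTTF.}

\smallskip
\noindent\textbf{Input.} The $L$ trajectories, an error probability $\gamma\in(0,1)$ and a pilot size $L_0\leq L$. The first $L_0$ trajectories form the \emph{pilot}, and the others form the \emph{main sample}. Put $k=\lceil\log_2(3s/\gamma)\rceil$. Steps 1--4 are carried out for each $i\in\Up$.

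\begin{enumerate}
\item \textbf{Form the age bands.} Let $Y^0$ be the pilot risk function of state $i$. The bands are the nonempty sets $\{u>0:m\leq Y^0(u)<2m\}$, for $m=1,2,4,\ldots$. Write them as $(a_{r-1},a_r]$, where $0=a_0<\cdots<a_K$. Let $m_1>\cdots>m_K$ be the corresponding powers of two.

\item \textbf{Collect the records.} Read the main trajectories one after another, in calendar order. A sojourn in $i$ gives a record to every band $r$ for which its window is at least $a_r$ and $X>a_{r-1}$. The record is $(X,J)$ censored at $a_r$. Divide the first $5m_r$ records of band $r$ into blocks $0$, $1$ and $2$, of sizes $m_r$, $2m_r$ and $2m_r$. Let $\widehat K\leq K$ be the largest index such that bands $1,\ldots,\widehat K$ all have enough records.

\item \textbf{Estimate survival.} Let $n_r$ be the number of records with $X>a_r$ in block $0$ of band $r$. Put
\[
\overline S_0=1,\qquad\overline S_r=\overline S_{r-1}\frac{n_r+k}{m_r+k}.
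\]

\item \textbf{Run the backward recursion.} For $h\in[0,\infty]^\Up$ and $z\geq0$, give a record of band $r$ the value
\[
V_r[z]=\begin{cases}X-a_{r-1}-\iota+h_J,&X\leq a_r,\\ a_r-a_{r-1}+z,&X>a_r.\end{cases}
\]
For $\rho\geq0$, put $\kappa_r=\rho m_r/\overline S_{r-1}$. For $b=1,2$, start from $z^{(b)}_{\widehat K}=0$, and let $z^{(b)}_{r-1}$ be $\Phi_{\kappa_r}$ applied to the values $V_r[z_r^{(b)}]$ of block $b$. Set
\[
\hT_i(h)=\iota+\sup_{\rho\geq0}\Bigl\{\min_{b=1,2}z_0^{(b)}(\rho,h)-8k\rho\Bigr\}.
\]

\item \textbf{Solve the fixed-point equation.} Let $\underline h$ be the increasing limit of the iterates of $\hT$ from zero.
\end{enumerate}
\noindent\textbf{Output.} The bound $\LB=\alpha\underline h$.
\medskip

By Lemma~\ref{lem:band}(a), $z_0^{(b)}$ is nondecreasing in $h$ and jointly concave in $(\rho,h)$. Hence $\hT$ is nondecreasing, at least $\iota$, and finite and concave on finite vectors. As a supremum of continuous nondecreasing functions, it commutes with increasing limits. Thus $\underline h$ is the least solution of $h\geq\hT(h)$.

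The following representation is used in both proofs. Condition on the pilot, and put $S_r=q_i(X>a_r)$ and $p_r=S_r/S_{r-1}$. Almost surely $S_{K-1}>0$ if $K\geq1$. Let $P_r$ be the law of $(X,J)$ given $X>a_{r-1}$, censored at $a_r$. Attach to every band an infinite independent sequence with law $P_r$, independently over bands and states.

To generate a main-sample sojourn with window $c$, pass through the bands with $a_r\leq c$, drawing the next unused element of each sequence, until the sojourn ends. If it survives these bands, complete it with fresh randomness. The choice of sequence depends only on the past, and the element drawn has not been inspected. The trajectories therefore have the correct law, and the records are initial segments of the sequences.

We may thus run Steps 3 and 4 on the infinite sequences, with any number $K'\leq K$ of bands. We call this the \emph{ideal recursion with $K'$ bands}. Its blocks are independent. Its value is nondecreasing in $K'$, since adding a band replaces a zero terminal value by a nonnegative one. For $K'=\widehat K$ it is the actual recursion.

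\subsection{Finite-sample coverage}

\begin{theorem}
\label{thm:valid}
For every kernel and all $M$, $L$ and $L_0$,
\[
\PP(\LB\leq\MT)\geq1-\gamma.
\]
\end{theorem}

\begin{proof}
Let $h=h(q)$. If $\hT(h)\leq h$, then $\underline h\leq h$. It is therefore enough to show that $\PP\{\hT_i(h)>h_i\}\leq3\cdot2^{-k}$ for each $i$ with $h_i<\infty$. We condition on the pilot and use the ideal recursion with $K$ bands, which can only increase $\hT_i$.

\emph{Survival estimates.} The variable $n_r$ is binomial with parameters $m_r$ and $p_r$. Since $(n_r+j)/(m_r+j)$ is nondecreasing in $j$,
\[
\EE\Bigl\{\frac{p_r(m_r+k)}{n_r+k}\Bigr\}^k
\leq\EE\prod_{j=1}^k\frac{p_r(m_r+j)}{n_r+j}
=\PP\{\mathrm{Bin}(m_r+k,p_r)\geq k\}\leq1.
\]
Thus $(S_r/\overline S_r)^k$ is a nonnegative supermartingale, and
\begin{equation}
\label{eq:ville}
\PP(S_r>B\overline S_r\text{ for some }r)\leq B^{-k},\qquad B\geq1.
\end{equation}
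Take $B=2$. Condition also on all blocks $0$, and assume that $S_r\leq2\overline S_r$ for all $r$.

\emph{A fixed value of $\rho$.} Fix $\rho>0$ and $b$, and write $z_r=z_r^{(b)}$. The values $V_r[0]$ collected by a sojourn in successive bands sum to at most $X+h_J-\iota$. Also $P_r(V_r[z])=P_r(V_r[0])+p_rz$ and $z_K=0$. Telescoping gives
\[
z_0-(h_i-\iota)\leq\sum_{r=1}^KS_{r-1}\{z_{r-1}-P_r(V_r[z_r])\}.
\]
The variable $z_r$ depends only on the bands after $r$. Moreover,
\[
\frac{S_{r-1}}{8\rho}\leq\frac{\overline S_{r-1}}{4\rho}=\frac{m_r}{4\kappa_r}.
\]
Integrate over bands $1,2,\ldots,K$ in this order, using Lemma~\ref{lem:band}(b) each time. This gives $\EE\exp\{(\iota+z_0-h_i)/(8\rho)\}\leq1$. Consequently the set
\[
I_b=\{\rho>0:\iota+z_0^{(b)}(\rho,h)-8k\rho>h_i\}
\]
contains any fixed $\rho$ with probability at most $e^{-k}$.

\emph{The supremum over $\rho$.} By concavity, $I_1$ and $I_2$ are open intervals, and they are independent. If $\hT_i(h)>h_i$, they intersect. Then one of them contains all points immediately to the right of the left endpoint of the other. Condition on the latter interval and apply Fatou's lemma along a sequence decreasing to that endpoint. Each of the two cases has probability at most $e^{-k}$. The total error probability is at most $2^{-k}+2e^{-k}\leq3\cdot2^{-k}$.
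\end{proof}

\subsection{Optimality at every kernel}

We need a chain rule for Hellinger distances. General inequalities of this type are due to \citet{Jay09}; the present case has a short proof.

\begin{lemma}
\label{lem:chain}
Let two sojourn laws have band laws $P_r,P_r'$ and survival probabilities $S_r,S_r'$. Let $\He^2_{(j)}$ be their squared Hellinger distance after censoring at $a_j$. Then
\[
\He^2_{(j)}\leq10\sum_{r\leq j}S'_{r-1}\He^2(P_r,P_r').
\]
\end{lemma}

\begin{proof}
Expanding the affinity band by band gives
\[
\He^2_{(j)}=\sum_{r\leq j}\sqrt{S_{r-1}S'_{r-1}}\,\He^2(P_r,P_r').
\]
Let $j_0$ be the first index with $S'_{j_0}<S_{j_0}/4$, or infinity if there is none. For $j\leq j_0$ the claim holds with constant $2$. For $j>j_0$,
\[
\He^2_{(j)}-\He^2_{(j_0)}\leq\sqrt{S_{j_0}S'_{j_0}}\leq2\bigl(\sqrt{S_{j_0}}-\sqrt{S'_{j_0}}\bigr)^2\leq4\He^2_{(j_0)}.\qedhere
\]
\end{proof}

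\begin{theorem}
\label{thm:attain}
Let $\gamma,\delta\in(0,1/2]$. There are constants $R$ and $C$, depending only on $s$ and $\delta$, with the following property. If Algorithm~1 is run with $L_0=\lfloor L/R\rfloor$, then, for every kernel, every $M$ and every $n\geq1$,
\[
\PP(\LB\geq\DM_{n,M})\geq1-\delta\qquad\text{whenever }L\geq Cn\log(1/\gamma).
\]
\end{theorem}

\begin{proof}
Put $\delta_0=\delta/(20s)$, $B=1/\delta_0$ and $v=\log B$. Let $C_0\geq1$ be a constant that serves, at error probability $\delta_0$, in Proposition~\ref{prop:risk} and in Lemma~\ref{lem:mono} with $\Gamma=y$. Set
\[
R=1+5BC_0^4,\qquad m_*=C_1k,\qquad A=C_2k.
\]
Here $C_1$, and then $C_2$, will be chosen large in terms of $s$ and $\delta$. Finally, choose $C$ so that $L_0\geq2C_0^2An$.

Fix $i\in\Up$ and omit it from the notation where possible. We show that $\hT_i(h)\geq\cT_i(h)$ with high probability, for any fixed finite $h$.

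\smallskip
\emph{Step 1: the bands.} Superscripts $0$ and $1$ refer to the pilot and the main sample. Let $G^0(w)$ and $G^1(w)$ count their first windows that are at least $w>0$. Outside an event of probability at most $5\delta_0$,
\[
G^0\approx_{C_0}L_0G,\qquad G^1\approx_{C_0}(L-L_0)G,\qquad Y^0\approx_{C_0}y^0,\qquad Y^1\approx_{C_0}y^1,
\]
and $L_0G(w)\geq\delta_0$ whenever $G^0(w)\geq1$. The last property follows from $\PP\{G(W)<x\}\leq x$ and a union bound.

Where $nG\geq1$, the first comparison gives $G^0\geq2C_0AnG$. Where $G^0\geq1$, we have $G^0\leq BC_0L_0G$, and the second comparison gives $G^1\geq5C_0^2G^0$. The function $c\mapsto\Psi(c-u)$ is a mixture of indicators $\ind_{\{c\geq w\}}$ with $w>0$. Therefore, by \eqref{eq:y},
\begin{equation}
\label{eq:dom}
y^0(u)\geq2C_0A\,q(X\geq u)\psi_n(u),\qquad y^1(u)\geq5C_0^2y^0(u).
\end{equation}

Let $K'$ be the number of bands with $m_r\geq m_*$, and take $m_*>C_0$. On a band $r\leq K'$ we have $m_r/C_0\leq y^0\leq2C_0m_r$. Beyond $a_{K'}$ we have $y^0\leq2C_0m_*$. It follows from \eqref{eq:dom} that $Y^1(a_r)\geq5m_r$ for $r\leq K'$, and hence $\widehat K\geq K'$. If $A\geq4m_*$, it also follows that
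\begin{equation}
\label{eq:D1}
S_{r-1}\psi_n(a_{r-1}+)\leq m_r/A\quad(r\leq K'),\qquad
S_{K'}\psi_n(a_{K'}+)\leq1/4.
\end{equation}
The sum in \eqref{eq:y} is nonincreasing in $u$. Thus, for $r<K'$,
\[
p_r\geq\frac{y^0(a_r+)}{y^0(a_{r-1}+)}\geq\frac{m_{r+1}}{2C_0^2m_r}.
\]
Since the $m_r$ are distinct powers of two,
\begin{equation}
\label{eq:D2}
\sum_{1\leq r<K'}\frac1{p_rm_r}\leq\frac{4C_0^2}{m_*}.
\end{equation}
Properties \eqref{eq:D1} and \eqref{eq:D2} concern the pilot alone. From now on we condition only on a pilot that has them, and study the ideal recursion with $K'$ bands. On $\{\widehat K\geq K'\}$ its value is a lower bound for the actual one.

\smallskip
\emph{Step 2: the survival estimates.} For $r<K'$, the ratio $\overline S_r/S_r$ is a product of independent factors. The $j$-th has mean between $1$ and $1+k/(p_jm_j)$. If $C_1\geq4C_0^2$, then \eqref{eq:D2} shows that the ratio is a submartingale with mean at most $e$. By Doob's inequality and \eqref{eq:ville}, outside an event of probability at most $4\delta_0$,
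\begin{equation}
\label{eq:D3}
1/B\leq\overline S_r/S_r\leq B,\qquad0\leq r<K'.
\end{equation}
We condition also on the blocks $0$, and assume \eqref{eq:D3}.

\smallskip
\emph{Step 3: comparison with a population recursion.} Fix a deterministic $\rho>0$ and a block $b\in\{1,2\}$, and write $z_r=z_r^{(b)}$. Define
\[
z^*_{K'}=0,\qquad z^*_{r-1}=\Phi^*_{\kappa_r/4}(P_r,V_r[z_r^*]).
\]
We claim that
\begin{equation}
\label{eq:step3}
\PP(z_0\leq z_0^*-4Bv\rho)\leq2\delta_0.
\end{equation}
This is trivial if $K'=0$. Otherwise put $\lambda=1/(4B\rho)$ and $D_r=\lambda S_r(z_r^*-z_r)$. By \eqref{eq:D3}, $\lambda S_{r-1}\leq m_r/(4\kappa_r)$.

Condition on $z_r$, and let $\Delta$ satisfy
\begin{equation}
\label{eq:Delta}
-z_r^*\leq\Delta\leq z_r-z_r^*,\qquad|\Delta|\leq\kappa_r/4.
\end{equation}
Put $V^*=V_r[z_r^*]\wedge(\kappa_r/4)$ and $V'=V^*+\Delta\ind_{\{X>a_r\}}$. Then $0\leq V'\leq V_r[z_r]\wedge\kappa_r$. Since $\VV(V')\leq2\VV(V^*)+2p_r\Delta^2$,
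\[
\EE V'-\VV(V')/\kappa_r\geq z^*_{r-1}+p_r\Delta-2p_r\Delta^2/\kappa_r.
\]
Lemma~\ref{lem:band}(b) gives
\begin{equation}
\label{eq:onestep}
\EE(e^{D_{r-1}}\mid z_r)\leq\exp\bigl(-\lambda S_r\Delta+2\lambda S_r\Delta^2/\kappa_r\bigr).
\end{equation}
Let $F(x)=e^{x-v}\wedge1$. For $r=K'$ we take $\Delta=0$, and obtain $\EE F(D_{K'-1})\leq\delta_0$.

For $1\leq r<K'$, put $\epsilon_r=1/(\lambda S_r\kappa_r)$. By \eqref{eq:D3}, $\epsilon_r\leq4B^2/(p_rm_r)$. By \eqref{eq:D2}, we can choose $C_1$ so large that
\[
5v^2\sum_{1\leq r<K'}\epsilon_r\leq\delta_0,\qquad
\epsilon_r\,(v\vee|\log\epsilon_r|)^2\leq1/4.
\]
Suppose that $D_r<v$. Take $x=D_r\vee\log\epsilon_r$ and $\Delta=-x/(\lambda S_r)$. Then \eqref{eq:Delta} holds, and the right side of \eqref{eq:onestep} is $\exp(x+2\epsilon_rx^2)$. Since $2\epsilon_rx^2\leq1$ and $x^2e^{x-v}\leq v^2$ for $x\leq v$,
\[
\EE\{F(D_{r-1})\mid z_r\}\leq e^{x-v}(1+4\epsilon_rx^2)\leq F(D_r)+5v^2\epsilon_r.
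\]
The last bound is trivial when $D_r\geq v$. Summing over $r$ gives $\PP(D_0\geq v)\leq\EE F(D_0)\leq2\delta_0$, which is \eqref{eq:step3}.

\smallskip
\emph{Step 4: comparison with the operator $\cT$.} By Lemma~\ref{lem:band}(c), there are band laws $P_r'$ such that
\[
P_r'(V_r[z_r^*])+\frac{\kappa_r}{16}\He^2(P_r,P_r')\leq z^*_{r-1}.
\]
In the second alternative of that lemma, $P_r'$ is failure immediately after $a_{r-1}$. Let $q_i'$ be the sojourn law that follows $P_1',\ldots,P'_{K'}$ and, if it survives, fails immediately after $a_{K'}$. Let $S'_r$ be its survival probabilities. Multiplying by $S'_{r-1}$ and summing gives
\begin{equation}
\label{eq:pen}
q_i'(X+h_J)+\Pi\leq\iota+z_0^*,\qquad
\Pi=\sum_{r\leq K'}S'_{r-1}\frac{\kappa_r}{16}\He^2(P_r,P_r').
\end{equation}

Let $\widetilde q_i$ be $q_i$ with sojourns longer than $a_{K'}$ failing immediately after that age. Then $\cI_{i,n}(\widetilde q_i)\leq S_{K'}\psi_n(a_{K'}+)\leq1/4$. The laws $\widetilde q_i$ and $q_i'$ have the same continuation beyond $a_{K'}$. The triangle inequality for $\He$ and Lemma~\ref{lem:chain} therefore give
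\[
\cI_{i,n}(q_i')\leq\frac12+20\sum_{r\leq K'}\psi_n(a_{r-1}+)S'_{r-1}\He^2(P_r,P_r').
\]
By \eqref{eq:D1} and \eqref{eq:D3}, $\psi_n(a_{r-1}+)\leq B\kappa_r/(A\rho)$. Hence
\begin{equation}
\label{eq:info}
\Pi\geq\beta\{\cI_{i,n}(q_i')-1/2\},\qquad\beta=\frac{A\rho}{320B}.
\end{equation}

We now choose $\rho$. The function
\[
t\mapsto\inf\{q_i''(X+h_J):\cI_{i,n}(q_i'')\leq t\}
\]
is finite, convex and nonincreasing on $[0,\infty)$, and equals $\iota$ for large $t$. Let $-\beta$ be a subgradient at $t=1$. If $\beta=0$, then $\cT_i(h)=\iota\leq\hT_i(h)$. Otherwise define $\rho$ from $\beta$ by \eqref{eq:info}; this choice is deterministic. The subgradient inequality reads
\[
q_i'(X+h_J)+\beta\{\cI_{i,n}(q_i')-1\}\geq\cT_i(h).
\]
With \eqref{eq:pen} and \eqref{eq:info}, it yields $\iota+z_0^*\geq\cT_i(h)+\beta/2$.

Choose $C_2$ so that $A\geq640B(4Bv+8k)$, that is, $\beta/2\geq(4Bv+8k)\rho$. Applying \eqref{eq:step3} to both blocks gives $\hT_i(h)\geq\cT_i(h)$, outside a further event of probability at most $4\delta_0$.

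\smallskip
\emph{Step 5: the fixed point.} Apply the preceding steps to every $i\in\Up$, with $h=0$ and with the vector $h=g$ of Proposition~\ref{prop:fixed}. The total error probability is at most $s(5+4+8)\delta_0\leq\delta$. Outside this event, $\hT(g)\geq g$, and $\hT_i(0)\geq\cT_i(0)>0$ whenever $g_i>0$. Lemma~\ref{lem:comp} gives $\underline h\geq g$, and so $\LB\geq\alpha g=\DM_{n,M}$.
\end{proof}

Theorems~\ref{thm:limit} and~\ref{thm:attain} combine into a direct comparison. There is $C'=C'(s,\delta)$ such that, for any bound $\LB'$ valid at level $1-\gamma$ and computed from $L'$ trajectories,
\[
\PP(\LB\geq\LB')\geq1-\gamma-2\delta
\]
at every kernel and every horizon, provided $\LB$ uses at least $C'L'\log(1/\gamma)$ trajectories. To see this, take $n=\lceil26^2sL'/\delta^2\rceil$.

\begin{myrem}
\label{rem:ext}
The horizon enters the proofs only through the windows. Theorems~\ref{thm:limit}--\ref{thm:attain} therefore remain true for recorded follow-up times that are independent and identically distributed, bounded by $M$, and independent of the trajectories. It suffices to let $W_i$ be the follow-up time minus $\tau_i$.

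If $\alpha$ is unknown, prefix each trajectory with an artificial operational state of duration one. The theorems apply to the enlarged model with horizon $M+1$, and $\LB-1$ is valid for the original MTTF.
\end{myrem}

\section{Effects of the observation horizon}
\label{S:horizon}

By the preceding theorems, the performance of the best valid procedures is determined by $\DM_{n,M}$, with $n$ proportional to $L$. We evaluate this quantity first for lifetimes much longer than the horizon, and then for a fixed kernel as $n\to\infty$.

\subsection{Demonstration beyond the horizon}

No valid bound can greatly exceed the total time on test. Indeed, add to the operational states an independent memoryless failure clock with mean $LM/\delta$. The resulting kernel has MTTF at most $LM/\delta$, and the clock affects the data with probability at most $\delta$. Thus $\PP(\LB'>LM/\delta)\leq\gamma+\delta$ for every valid $\LB'$. The next result shows that this order can be reached.

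\begin{proposition}
\label{prop:beyond}
Suppose that the system starts in state $1\in\Up$. Let $\sigma$ be its first entry into that state at or after time $M/2$, and put $\pi=\PP(\sigma\wedge T_\Dn>M)$. For every integer $j\geq1$ and every $0<t\leq jM/2$,
\[
\DM_{n,M}\geq t\bigl\{\PP(T_\Dn\geq t)-j\pi-26\sqrt{sj/n}\bigr\}.
\]
\end{proposition}

\begin{proof}
Under any kernel, a lifetime can be generated from independent trajectories as follows. Follow each until $\sigma\wedge T_\Dn$, and pass to the next if $\sigma$ comes first. Consider the event that the first $j$ trajectories all have $\sigma\wedge T_\Dn\leq M$ and that the generated lifetime is at least $t$. Since $t\leq jM/2$, this event is determined by those $j$ trajectories on $[0,M]$.

Under $q$, its probability is at least $\PP(T_\Dn\geq t)-j\pi$. By Theorem~\ref{thm:limit}, the probability decreases by at most $26\sqrt{sj/n}$ under an admissible $q'$. Finally, $\MT(q')\geq t\,\PP_{q'}(T_\Dn\geq t)$.
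\end{proof}

In particular, once $n/s$ and $1/\pi$ exceed a universal constant,
\[
\DM_{n,M}\geq c\min\{\operatorname{median}(T_\Dn),\ nM/s,\ M/\pi\}
\]
for a universal $c>0$. Consider a very reliable system that returns frequently to its initial state, so that the middle term is the smallest. Algorithm~1 then demonstrates an MTTF of order $LM$, the same order as a test that assumes an exponential lifetime. Its validity does not depend on the system having these properties.

\subsection{Rates in discrete and continuous time}

In this subsection $q$ and $M$ are fixed, and constants may depend on them. Suppose that $h$ is finite, $\cT(h)\geq h-\varepsilon$ and $\cT(0)\geq c>0$. By concavity, $\cT(\xi h)\geq\xi h$ for $\xi=c/(c+\varepsilon)$. Lemma~\ref{lem:comp} then gives
\begin{equation}
\label{eq:stab}
\DM_{n,M}\geq(1-\varepsilon/c)\,\alpha h.
\end{equation}

In discrete time, let $b_i$ be the largest possible window of state $i$, or zero if there is none. Let $q^-$ make operational sojourns longer than $b_i$ fail immediately after that age, and suppose that $h(q^-)$ is finite. This kernel generates the same data as $q$. An admissible law censored at $b_i$ is within Hellinger distance $O(n^{-1/2})$ of $q_i^{b_i}$. Thus \eqref{eq:stab} gives
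\[
0\leq\MT(q^-)-\DM_{n,M}=O(n^{-1/2}).
\]

Continuous time is different, because ages close to $M$ are observed only after a rapid succession of jumps. Slow rates near the end of follow-up are known for the product-limit estimator \citep{CL97}. Here the exponent is fixed by the transition graph.

Assume that, for all $i\neq j$ in $E$, the measure $q_i(X\in dx,J=j)$ on $(0,M]$ either vanishes or has a density bounded above and below by positive constants. In the second case draw an edge from $i$ to $j$. Assume that $0<q_i(X>M)<1$ for $i\in\Up$, and that every operational state can be reached from the support of $\alpha$ along edges within $\Up$.

Let $d_i$ be the graph distance from the support of $\alpha$ to $i$. Call $i\in\Up$ \emph{inner} if it has an edge to an operational state, and put
\[
d^*=\max_{i\in\Up}\bigl(d_i+\ind_{\{i\text{ inner}\}}\bigr).
\]

\begin{theorem}
\label{thm:rates}
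Under these assumptions, as $n\to\infty$,
\[
\MT_M-\DM_{n,M}\asymp
\begin{cases}
n^{-1/d^*},&d^*\geq3,\\
\sqrt{(\log n)/n},&d^*=2\text{ and some inner state has }d_i=1,\\
n^{-1/2},&\text{otherwise}.
\end{cases}
\]
\end{theorem}

\begin{proof}
The vector $h=h^M$ is finite and positive. Fix $i\in\Up$, write $d=d_i$, and put
\[
f=\begin{cases}X\wedge M+h_J\ind_{\{X\leq M\}},&i\text{ inner},\\ X\wedge M,&\text{otherwise}.\end{cases}
\]
Then $q_i(f)=h_i$ and $f\leq X+h_J$. The density bounds give $\PP(\tau_i\leq t)\asymp t^d$ on $(0,M]$, and $1\leq\Psi_i\leq\Psi_i(M)$ on $[0,M]$. Hence
\begin{equation}
\label{eq:psi}
\psi_{i,n}(M-t)\leq Cnt^d,\qquad\psi_{i,n}(M-t)\geq cnt^d\quad\text{if }nt^d\geq C.
\end{equation}

\emph{Upper bounds on the gap.} For large $n$, admissible laws satisfy $q_i'(X>M/2)\geq c$, so $\cT(0)$ is bounded away from zero. By \eqref{eq:stab}, it suffices to bound $q_i(f)-q_i'(f)$ over admissible laws. If $d=0$, then $\nu_{i,n}$ has an atom of order $n$ at $M$, and the bound is $O(n^{-1/2})$.

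Let $d\geq1$, and put $t_l=M2^{-l}$ for $0\leq l\leq l_*$, where $t_*=t_{l_*}$ satisfies $nt_*^d\geq C$. Let $f_l$ equal $f$ on $\{X\leq M-t_l\}$, and $q_i(f\mid X>M-t_l)$ elsewhere. This conditional mean is $M+O(t_l)$ for an inner state, and $M+O(t_l^2)$ otherwise. Thus $f_0=q_i(f)$ and $f\geq f_{l_*}-Ct_*$. The increments $e_l=f_l-f_{l-1}$ have $q_i$-mean zero and satisfy
\[
q_i(e_l^2)\leq Ct_l,\quad|e_l|\leq C\quad(i\text{ inner}),\qquad
q_i(e_l^2)\leq Ct_l^3,\quad|e_l|\leq Ct_l\quad(\text{otherwise}).
\]

Let $\He_l$ be the Hellinger distance between $q_i$ and $q_i'$ censored at $M-t_l$. The increment $e_l$ is a function of this censored observation. The identity $p'-p=2\sqrt p(\sqrt{p'}-\sqrt p)+(\sqrt{p'}-\sqrt p)^2$ for densities gives
\[
|q_i'(e_l)|\leq2\sqrt2\,q_i(e_l^2)^{1/2}\He_l+2\|e_l\|_\infty\He_l^2.
\]
By \eqref{eq:psi}, the measure $\sum_{l\geq1}nt_l^d\delta_{M-t_l}$ has tails at most $C\psi_{i,n}$. The censored Hellinger distance is nondecreasing in the window, so $\sum_lnt_l^d\He_l^2\leq C$. By the Cauchy--Schwarz inequality,
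\[
q_i(f)-q_i'(f)\leq C\Bigl[t_*+\Bigl\{\sum_l\frac{q_i(e_l^2)}{nt_l^d}\Bigr\}^{1/2}+\max_l\frac{\|e_l\|_\infty}{nt_l^d}\Bigr].
\]
For an inner state take $t_*\asymp n^{-1/(d+1)}$. The right side is of order $\sqrt{(\log n)/n}$ if $d=1$, and $n^{-1/(d+1)}$ if $d\geq2$. For any other state take $t_*$ to be a large multiple of $n^{-1/d}$. The right side is then $O(n^{-1/2}+n^{-1/d})$.

\emph{Lower bounds on the gap.} Change only $q_i$, admissibly and without adding edges within $\Up$, so that the mean of $f$ decreases by $\varepsilon$. Iterating the equation for $h^M$ shows that $\MT_M$ decreases by at least $\varepsilon$ times the probability that the age-restricted system visits $i$. This probability is positive and does not depend on $q_i$. Making all operational sojourns longer than $M$ fail immediately preserves admissibility. The gap is therefore at least $c\varepsilon$. We use three changes.

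First, multiply $q_i$ by $1-cn^{-1/2}\{f-q_i(f)\}$. This is admissible for small $c$, and gives $\varepsilon\asymp n^{-1/2}$.

Second, if $d\geq1$, take $t=cn^{-1/d}$ with $c$ so small that $\psi_{i,n}(M-t)<1$. Then $\psi_{i,n}(M-t)=0$. Make every sojourn that reaches age $M-t$ fail at that age. This leaves $\cI_{i,n}$ equal to zero, and gives $\varepsilon\geq t\,q_i(X>M)$.

Third, suppose that $d\geq1$ and that $i$ has an edge to $j\in\Up$. Put $\bar t=(M\wedge h_j)/2$. For $t\leq\bar t$, postpone a jump to $j$ at age $M-t$ beyond age $M$ with probability $\omega(t)$. Then $\varepsilon\geq c\int\omega$. Since $q_i(X>M)>0$, the squared Hellinger distance at window $w$ is at most $C\int_{t\geq M-w}\omega(t)^2\,dt$. By \eqref{eq:psi},
\[
\cI_{i,n}(q_i')\leq Cn\int\omega(t)^2t^d\,dt.
\]
For $d\geq2$, take $\omega(t)=\ind_{\{t\leq cn^{-1/(d+1)}\}}$. For $d=1$, take $\omega(t)=c/(t\sqrt{n\log n})$ on $[n^{-1/2},\bar t\,]$, and zero elsewhere. Both are admissible for small $c$. They give $\varepsilon$ of order at least $n^{-1/(d+1)}$ and $\sqrt{(\log n)/n}$, respectively.

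Taking the maximum over $i$ in the upper and lower bounds proves the theorem.
\end{proof}

\begin{myrem}
Consider a system that passes through $s$ operational stages in order, starting in the first. The rate is $L^{-1/2}$ for $s\leq2$, $\sqrt{(\log L)/L}$ for $s=3$, and $L^{-1/(s-1)}$ for $s\geq4$. Algorithm~1 attains these rates without knowing the graph. A lower bound that is valid for $\MT_M$ under all kernels is also valid for the MTTF. Hence, for $s\geq3$, the root-$L$ intervals of \citet{THV26} have no continuous-time counterpart that is valid under all kernels.
\end{myrem}

\section{Conclusion}
\label{S:conclusion}

Fixed-horizon trajectories support finite-sample inference on the unrestricted mean time to failure, provided the inference is one-sided. For every finite-state kernel, the value that can be demonstrated is given by the fixed point of Proposition~\ref{prop:fixed}, up to a constant factor in the number of trajectories. One distribution-free procedure attains this value at all kernels simultaneously. Sampling error and the unobserved tail are covered by a single confidence statement, and no analysis horizon has to be selected.

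The constants in Algorithm~1 and in its coverage guarantee are explicit. Those in Theorem~\ref{thm:attain} are large, so that theorem establishes what is attainable and makes no claim of efficiency at moderate sample sizes. It also requires $L$ to exceed a constant, and says nothing about optimality from a single trajectory. The sharp constant and its dependence on the number of states remain open. So does the corresponding question for the reliability function beyond the horizon, whose renewal equation is no longer finite-dimensional.

\end{document}
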